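# When Is the Hub the Star Center? Two Phase Transitions for Star Degree Centrality in Random Graphs

Claude

*Autonomous unpublished manuscript*

The *star degree centrality* (SDC) problem asks for an induced star whose open neighborhood is as large as possible. We ask how likely it is, in the Erdős–Rényi graph $G(n,p)$, that a uniformly chosen optimal star is centered at a node of maximum degree. The answer is not monotone in the density. For $p=n^{-\delta}$, the probability tends to 1 if $1/2<\delta<1$, to 0 if $\delta=1/2$, to 1 again if $1/3\le\delta\le7/20$, and to 0 if $0<\delta<1/3$. We determine both drops exactly. At $np^2=c/\ln n$, the limit is an explicit Gaussian integral. At $np^3=c\ln n$, it is the expected largest atom of a Poisson–Dirichlet distribution if $0<c<2/9$, and zero if $c\ge2/9$. The exponents $7/20<\delta<1/2$ remain open.

*Key words:* Star degree centrality; Random graphs; Phase transitions; Poisson approximation

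## 1 Introduction

The simplest way to rank the nodes of a network is by degree [Freeman 1978], and group centrality extends this score to sets of nodes [Everett and Borgatti 1999]. Star degree centrality (SDC) scores a node by the best induced star centered at it. Vogiatzis and Camur [2019] introduced the measure to predict essential proteins and proved that computing it is $\mathcal{NP}$-hard. Camur et al. [2022] developed exact algorithms for finding the node of highest SDC, and tested them on random graphs and protein networks.

The reason to solve so hard a problem is that it may find nodes that degree overlooks. Camur et al. [2022] exhibit a yeast network in which the node of highest SDC has degree 7, while the *hub*, the node of maximum degree, has degree 23. To interpret such an observation, one needs to know whether it would also occur in a network with no structure. To our knowledge, this question has not been studied.

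One might expect the two measures to agree in sparse graphs and to separate for good once neighborhoods contain many edges. We prove that in $G(n,p)$ they separate, agree again, and then separate a second time.

The two periods of agreement have different causes. In a sparse graph, almost every neighbor of the center is a leaf. The hub wins until the random number of edges among its neighbors outweighs its lead in degree. In a denser graph, an optimal star is a rare configuration that uses only about $K=2\ln(np^2)/p$ neighbors. A node of degree $D$ has $\binom DK$ chances to carry one, so a small lead in degree is greatly amplified. The hub wins until this amplification no longer offsets the number of its competitors.

The closest earlier work concerns extreme values of other local statistics. Bollobás [1980] found the distribution of the maximum degree. Araújo et al. [2023] showed that, for $np(1-p)\gg\ln n$, it also governs the maximum number of rooted copies of a fixed tree. Shen and Kolaczyk [2026] studied when noise changes the top-ranked nodes. Narang et al. [2026] connected the detection of a planted star to the random energy model of Derrida [1981], and the freezing mechanism of that model also drives our second transition. Here, however, the score of a node is the value of an $\mathcal{NP}$-hard problem, and our main task is to show that its near-optimal solutions have Poisson statistics. For this we adapt the augmented independent sets of Bohman and Hofstad [2024].

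Section 2 states the results, and Section 3 reduces the question to the nodes of largest degree. Sections 4 and 5 treat the two transitions, and Section 6 discusses what remains open. The proofs of four lemmas are in the supplement.

## 2 Problem Definition

We write $N(v)$ and $N[v]$ for the open and closed neighborhoods of a node $v$, and $D_v=|N(v)|$.

**Definition 1.** A *star* is a pair $(v,L)$ in which the set of leaves $L\subseteq N(v)$ is independent. Its *value* is the number of nodes outside $\{v\}\cup L$ with a neighbor in $\{v\}\cup L$. The SDC $\vartheta_v$ is the largest value of a star centered at $v$, and a star attaining it is *best at $v$*. A star of value $\max_v\vartheta_v$ is *optimal*.

**Example 1.** Join a new node $w$ to one node in each of two disjoint copies of $K_4$. The two neighbors of $w$ are the hubs, and each has SDC 4. The node $w$ has the smallest degree, yet $\vartheta_w=6$.

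A star *misses* the nodes outside $N[v]$ that have no neighbor in $L$. Its *defect* is the number of leaves plus the number of missed nodes, which equals $n-1$ minus its value. A node of $N(v)\setminus L$ with no neighbor in $L$ is *free*. Since a free node can be made a leaf,

$$\text{in a best star at }v,\text{ each free node has at most one missed neighbor.}\tag{1}$$

**Definition 2.** $\Pi(n,p)$ is the probability that an optimal star of $G=G(n,p)$, chosen uniformly at random, is centered at a node of maximum degree.

Let $Z$ be a standard normal variable with distribution function $\Phi$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$.

**Theorem 1.** *Suppose that $np\ge\ln^3n$, $np^2=O(1)$ and $np^2\ln n\to c\in[0,\infty]$. If $c<\infty$, then*

$$\Pi(n,p)\to\mathbb E\left[\frac1{\Phi(Z)+e^{c/2-\sqrt c\,Z}\,\Phi(\sqrt c-Z)}\right],$$

*which equals 1 for $c=0$. If $c=\infty$, then $\Pi(n,p)\to0$.*

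This integral is known in extreme value theory as the concurrence probability of the Brown–Resnick model [Dombry et al. 2018].

**Theorem 2.** *Suppose that $n^{-7/20}\le p\le1/2$ and $np^3/\ln n\to c\in[0,\infty]$. With $\gamma=\sqrt{2/(9c)}$,*

$$\Pi(n,p)\to\begin{cases}1,&c=0,\\[2pt] \mathbb E\Big[\Gamma_1^{-\gamma}\Big/\sum_{j\ge1}\Gamma_j^{-\gamma}\Big],&0<c<2/9,\\[2pt] 0,&c\ge2/9.\end{cases}$$

The ratio in the middle case is the largest atom of the Poisson–Dirichlet distribution $\mathrm{PD}(1/\gamma,0)$ [Pitman and Yor 1997]. Its reciprocal has mean $\gamma/(\gamma-1)$, so by Jensen's inequality the limit is at least $1-\sqrt{9c/2}>0$. The constant $2/9$ is therefore sharp.

**Corollary 1.** *For fixed $\delta$, the probability $\Pi(n,n^{-\delta})$ tends to 1 if $\delta\in[1/3,7/20]\cup(1/2,1)$, and to 0 if $\delta\in(0,1/3)\cup\{1/2\}$.*

Throughout, we put $q=1-p$, $d=np$, $\lambda=np^2$ and $\ell=\ln n$, and "whp" means with probability tending to 1. We use the Chernoff, Bernstein, Efron–Stein and Harris inequalities in their standard forms [Boucheron et al. 2013].

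## 3 The Nodes of Largest Degree

Assume in this section that $d\ge\ell^3$ and $p\le n^{-1/4}$. Let $\nu(D)$ be the expected number of nodes of degree $D$, and let $D^*$ be the least integer with $\sum_{D\ge D^*}\nu(D)\le1$. Standard binomial estimates give $D^*=d+(1+o(1))\sqrt{2d\ell}$. Put

$$\kappa=\sqrt{2\ell/d},\qquad \xi(D)=\kappa(D-D^*),\qquad \xi_v=\xi(D_v).$$

The ratio $\nu(D+1)/\nu(D)=(n-1-D)p/((D+1)q)$ decreases in $D$ and equals $e^{-(1+o(1))\kappa}$ when $\xi(D)$ is bounded. Hence

$$\nu(D)\sim\kappa e^{-\xi(D)}\ \text{ for bounded }\xi(D),\qquad \nu(D)\le2\kappa e^{-(1+o(1))\xi(D)}\ \text{ for all }D.\tag{2}$$

Let $T_B=\{v:\xi_v\ge-B\}$. The points $-\ln\Gamma_j$ form a Poisson process $\Xi$ of intensity $e^{-x}dx$, and we write $\Xi_B=\Xi\cap[-B,\infty)$.

For a node set $T$, consider the stars of largest value among those centered in $T$. Let $f(T)$ be the fraction of them whose center has the largest degree in $T$, and set $f(\emptyset)=1$. Then

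$$\mathbb Ef(T_B)-\Pr(\text{some optimal star is centered outside }T_B)\le\Pi\le\mathbb Ef(T_B).\tag{3}$$

We say that a set $T'$ of fixed size is *pinned* when we condition on $T'$ being independent and on its degrees, and the numbers $\xi_v$, $v\in T'$, converge to distinct reals $x_v$. The neighborhoods of pinned nodes are independent uniform sets of the given sizes, and they are independent of $G-T'$.

**Lemma 1.** *Suppose that $\mathbb Ef(T)\to\phi(\{x_v:v\in T\})$ whenever a superset of $T$ is pinned. Then $\mathbb Ef(T_B)\to\mathbb E\phi(\Xi_B)$ for every fixed $B$. Moreover, $|T_B|$ is asymptotically Poisson with mean $e^B$.*

*Proof.* For each $r$, inclusion–exclusion gives

$$f(T_B)\mathbf 1_{|T_B|=r}=\sum_{s\ge0}(-1)^s\sum_{\substack{T\subseteq T'\subseteq T_B\\|T|=r,\ |T'|=r+s}}f(T),$$

and the partial sums are alternately upper and lower bounds. Sets $T'$ that span an edge contribute $O(p)$ to the expectation of an inner sum. By (2), that expectation therefore tends to

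$$\frac{e^{Bs}}{s!\,r!}\int_{[-B,\infty)^r}\phi(x)\,e^{-x_1-\dots-x_r}\,dx.$$

The alternating sum of these limits is $\mathbb E[\phi(\Xi_B)\mathbf 1_{|\Xi_B|=r}]$. Replacing $f$ by 1 gives the Poisson limit, which allows us to sum over $r$. □

## 4 The First Transition

### 4.1 The Critical Window

Let $\tau_v$ and $\alpha_v=D_v-\tau_v$ be the vertex cover number and the independence number of $G[N(v)]$.

**Lemma 2.** *Let $d\ge\ell^3$ and $\lambda=O(1/\ell)$. With probability $1-n^{-\omega(1)}$, every node satisfies $D_v\sim d$ and $\vartheta_v=n(1-q^{\alpha_v})+o(d/\kappa)$.*

*Proof.* The proof is in Appendix A. □

*Proof of Theorem 1 for $c<\infty$.* Let $g(D)$ be the expected vertex cover number of $G(D,p)$, and put $Y_v=\kappa(g(D_v)-\tau_v)$. Since $0\le g(D+1)-g(D)\le Dp=o(1)$ for $D\le2d$, the *score* of $v$ satisfies

$$\kappa\big(\alpha_v-D^*+g(D^*)\big)=(1+o(1))\xi_v+Y_v.$$

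The function $k\mapsto n(1-q^k)$ has slope $(1+o(1))d$ on $[0,2d]$. By Lemma 2, a node that leads another in score by a fixed positive amount also has larger SDC. This remains true after pinning, which conditions on an event of probability $n^{-O(1)}$.

Condition on $D_v=D\le2d$, and let $e_v$ count the edges in $N(v)$. Switching one pair changes $e_v-\tau_v$ by at most 1, and leaves it unchanged unless another edge of $G[N(v)]$ meets the pair. The Efron–Stein inequality gives $\mathrm{Var}(e_v-\tau_v)=O(d\lambda^2)=o(\kappa^{-2})$. For $D\sim d$ we have $\kappa^2\mathrm{Var}(e_v)\to c$, so $Y_v$ converges in distribution to $\sqrt c\,Z$.

Exposing the pairs one at a time gives a martingale for $\tau_v$ with increments $a(\chi-p)$, where $|a|\le1$ and $\chi$ is Bernoulli($p$). Hence, for all $D\le2d$,

$$\mathbb E\,e^{\pm2Y_v}\le\exp\Big(4\kappa^2p\tbinom D2\Big)=O(1).\tag{4}$$

As $\lambda\to0$, pinned nodes have disjoint neighborhoods whp, so their variables $Y_v$ are asymptotically independent. Lemma 1 thus applies. Here $\phi(x)$ is the probability that the same index maximizes $x_v$ and $x_v+\sqrt c\,Z_v$, where the $Z_v$ are independent copies of $Z$.

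By Lemma 1 and (4), the largest score is bounded below in probability. By (2) and (4), the expected number of nodes with $\xi_v<-B$ and score at least $-B_1$ is $O(e^{2B_1-B/2})$. The error term in (3) therefore vanishes as $n\to\infty$ and then $B\to\infty$, and $\Pi\to\mathbb E\phi(\Xi)$.

Finally, consider a point $x$ of $\Xi$ with mark $Z_v=z$. The points that beat it in at least one of the two orders have total intensity $e^{-x}\Lambda(z)$, where

$$\Lambda(z)=\mathbb E\max\{1,e^{\sqrt c(Z-z)}\}=\Phi(z)+e^{c/2-\sqrt c\,z}\Phi(\sqrt c-z).$$

Therefore $\mathbb E\phi(\Xi)=\mathbb E\int e^{-x}\exp(-e^{-x}\Lambda(Z))\,dx=\mathbb E[1/\Lambda(Z)]$. □

### 4.2 Beyond the Window

We now show that a node can make up for a lower degree by a statistically invisible thinning of its neighborhood.

*Proof of Theorem 1 for $c=\infty$.* Here $d=n^{1/2+o(1)}$. Fix $B,t>0$ and let $\Delta=\lceil t/\kappa\rceil$. Since $\lambda\ell\to\infty$, we can choose $\eta$ with $\Delta\ll\eta\lambda d\ll\sqrt{\lambda d}$.

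Condition on $D_v=D$, where $|\xi(D)|\le B$. Form $G'$ in two steps. First delete $\Delta$ random edges at $v$, leaving a neighborhood $R$. Then delete each edge inside $R$ independently with probability $\eta$. The second step moves the mean of the binomial number of edges in $R$ by $o(1)$ standard deviations. So $G'$ is within total variation distance $o(1)$ of $G$ conditioned on $D_v=D-\Delta$.

By the Chernoff and Chebyshev inequalities, the following hold whp in $G$:

- All degrees are at most $2d$, and each node other than $v$ has at most $\ell$ neighbors in $N(v)$.
- Each node of $N(v)$ has $\Omega(d)$ neighbors outside $N[v]$ that have no other neighbor in $N(v)$.
- The graph $G[R]$ has $\Omega(\lambda d)$ isolated edges, and $\Omega(\eta\lambda d)$ of them are deleted.

Take a best star at $v$ in $G$. Drop its leaves outside $R$, and make both ends of every deleted isolated edge leaves. The result is a star of $G'$, so

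$$\vartheta_v(G')\ge\vartheta_v(G)-(2d+1)\Delta+\Omega(\eta\lambda d^2)\ge\vartheta_v(G)+\Delta d.$$

A star of $G'$ centered at $w\ne v$ becomes a star of $G$ when its at most $\ell+1$ leaves in $N_G[v]$ are dropped. Hence $\vartheta_w(G')\le\vartheta_w(G)+2d(\ell+1)$. Since $\Delta\gg\ell$, if $v$ has the highest SDC in $G$, then it is the only node of highest SDC in $G'$.

At most one node has the latter property. Summing over $D$ and using (2), we get

$$1\ge(e^t-o(1))\sum_{|\xi(D)|\le B}\nu(D)\big(\Pr(v\text{ has the highest SDC}\mid D_v=D)-o(1)\big).$$

Thus $\Pi\le e^{-t}+\Pr(|\max_v\xi_v|>B)+o(1)$. Now let $t,B\to\infty$. □

## 5 The Second Transition

Put $K=2\ln\lambda/p$ and $\mu_k=nq^k$. In Sections 5.1 and 5.2 we assume that $p\ge n^{-7/20}$ and $np^3\le0.4\,\ell$, and we set

$$Q=K^2/\lambda,\qquad y=pQ=K^2/d.$$

Near-optimal stars will have about $K$ leaves and miss $\Theta(Q)$ nodes. Direct substitution gives, for large $n$,

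$$\begin{gathered}Kp=\Theta(\ell),\qquad q^{-K}\sim\lambda^2,\qquad \sqrt{Q/n}=K/d=y/K=\Theta(\ell/\lambda),\qquad \lambda\le0.6K\le0.36Q,\\ n^{0.3}\le\lambda\le n^{1/3+o(1)},\qquad \Omega(\ell)\le y\le n^{0.05+o(1)},\qquad Q^2/n+y^3p\le n^{-0.2+o(1)}.\end{gathered}\tag{5}$$

### 5.1 Clusters of Stars

Good stars come in groups, because some leaves can be exchanged for a neighbor. We therefore count the groups.

**Definition 3.** A *cluster* at $v$ is a set $C\subseteq N(v)$ that induces a set $P$ of isolated nodes together with $r$ disjoint edges. Its $2^r$ stars have as leaves $P$ and one end of each edge, so each has $k=|C|-r$ leaves. Its *defect* is their least defect. It is *closed* if every node of $N(v)\setminus C$ has at least two neighbors in $C$.

Closed clusters are the augmented independent sets of Bohman and Hofstad [2024], taken in $G[N(v)]$. We also need to record what their stars miss. Let $U$ be the set of nodes outside $N[v]$ with no neighbor in $P$, and let $U_0\subseteq U$ consist of those with no neighbor in $C$. Put $S=C\cup U$, and let $H$ be the graph on $S$ formed by the edges of $G[S]$ that meet $C$.

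We call $(v,C,U,H)$ the *pattern* of the cluster, and the isomorphism class of $(C,U,H)$ its *type*. The type determines the defects of all $2^r$ stars. A pattern *occurs* if it is the pattern of a closed cluster. Given $N(v)$, this means two things:

- The *prescribed pairs*, namely those within $S$ that meet $C$, agree with $H$.
- Every node outside $S\cup\{v\}$ *passes*. A node of $N(v)$ passes if it has at least two neighbors in $C$, and any other node passes if it has a neighbor in $P$.

A node that fails thus has at most one neighbor in $P$.

Fix $\varepsilon=10^{-3}$. A binomial variable with mean $(1+o(1))\mu$ is at most $\varepsilon\mu$ with probability at most $e^{-0.95\mu}$.

**Definition 4.** A pattern is *tame* if $H$ is a forest with at most $\ell^3y^2$ edges and

$$Q/20\le\mu_k\le4Q/\varepsilon,\qquad r\le\ell^2y,\qquad \varepsilon\mu_k\le|U_0|\le4Q.\tag{6}$$

For a tame pattern, (5) gives $|P|\sim|C|\sim K$, $q^{|P|}\sim q^{|C|}=\Theta(Q/n)$ and $|S|=O(Q)$. Each node fails with probability $O(\ell Q/n)$.

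Let $M(m,D)$ be the expected number of occurring tame patterns at $v$ with defect at most $m$, given $D_v=D$.

**Lemma 3.** *The following hold uniformly for $|D-d|\le3\sqrt{d\ell}$ and $m\le4Q$, given $D_v=D$.*

*(i) Except with probability $o(M(m,D))+e^{-\Omega(K)}$, every best star at $v$ with defect at most $m$ belongs to an occurring tame pattern.*

*(ii) Increasing $D$ by one multiplies the expected number of occurrences of each tame type by $e^{(1+o(1))K/d}$.*

*(iii) For each constant $A\ge1$, some $m\le4Q$ satisfies $A\le M(m,D)=O(A)$.*

*Proof.* The proof is in Appendix B. □

When $T'$ is pinned, we take the patterns at $v\in T'$ in the graph $G_v=G-(T'\setminus\{v\})$. The loss of $O(1)$ nodes does not affect Lemma 3.

**Lemma 4.** *Let $T'\supseteq T$ be pinned, and let $m\le4Q$ satisfy $M(m,D_v)=O(1)$ for $v\in T$. Count the occurring tame patterns of defect at most $m$ by center $v\in T$ and by type. These counts are jointly within total variation distance $o(1)$ of independent Poisson variables with the same means. Whp no star belongs to two of these patterns.*

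*Proof.* The proof is in Appendix C. □

### 5.2 Renewed Agreement and the Critical Window

*Proof of Theorem 2 for $np^3\le0.4\,\ell$.* We have

$$\frac K{d\kappa}=\frac{2\ln\lambda}{\sqrt{2\ell\,np^3}}\to\gamma\in(0,\infty].$$

Pin $T'\supseteq T\ne\emptyset$, and let $u$ have the largest degree in $T$. Fix $A$, and choose $m$ for $D_u$ by Lemma 3(iii). By Lemma 3(ii), the expected count of each tame type at $v\in T$ is $w_v+o(1)$ times that at $u$, where $w_v=e^{\gamma(x_v-x_u)}$. For $\gamma=\infty$, this means $w_u=1$ and $w_v=0$ otherwise.

By Lemma 4, up to total variation distance $o(1)$, we may first generate the occurring types and then give each occurrence an independent center, with probabilities proportional to $w_v$. At least one pattern occurs with probability at least $1-e^{-A}-o(1)$.

Passing from $G_v$ to $G$ cannot lower the defect of a star. Each deleted node has a neighbor in a given set $P$ whp, and the expected number of patterns is bounded. So whp the stars of the occurring patterns keep their defects. By Lemma 3(i), if some pattern occurs, then whp the stars of largest value centered in $T$ are exactly the least-defect stars of the occurring patterns. Their number in each pattern depends only on the types. Letting $A\to\infty$, we obtain

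$$\mathbb Ef(T)\to1\Big/\sum_{v\in T}w_v.$$

By Lemma 1, $\lim_{B\to\infty}\lim_{n\to\infty}\mathbb Ef(T_B)$ is 1 for $\gamma=\infty$, and is $\mathbb E[\Gamma_1^{-\gamma}/\sum_j\Gamma_j^{-\gamma}]$ otherwise. If $\gamma\le1$, the series diverges almost surely, and (3) gives $\Pi\to0$.

For $\gamma>1$, it remains to bound the error term in (3). Fix $B_0\ge1$, let $D_0$ be the least degree with $\xi(D_0)\ge-B_0$, and choose $m$ for $D_0$ with $A=2B_0$. By Lemma 4, a node of degree $D_0$ has no star of defect at most $m$ with probability at most $e^{-2B_0}+o(1)$. The same holds for larger degrees, since adding edges at $v$ cannot decrease $\vartheta_v$. The optimal defect therefore exceeds $m$ with probability at most $\exp(-e^{B_0})+e^{-B_0}+o(1)$.

Whp all degrees lie in the range of Lemma 3. Fix $\gamma'\in(1,\gamma)$ and $B>B_0$. By Lemma 3(i), Lemma 3(ii) and (2), the probability that a node outside $T_B$ has a star of defect at most $m$ is at most

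$$o(1)+O(B_0)\sum_{\xi(D)<-B}\nu(D)\,e^{\gamma'(\xi(D)+B_0)}=o(1)+O\big(B_0e^{\gamma'B_0-(\gamma'-1)B/2}\big).$$

Letting $B\to\infty$ and then $B_0\to\infty$ completes this case. □

### 5.3 Denser Graphs

By passing to subsequences, it remains to show that $\Pi\to0$ when $np^3\ge0.4\,\ell$ and $p\le1/2$. Put $\sigma=\sqrt{2dq\ell}$. The maximum degree is $d+(1+o(1))\sigma$ whp [Araújo et al. 2023, Proposition 10]. Call a star *light* if it has at most $0.8\sigma$ leaves and free nodes in total.

**Lemma 5.** *In this range, the probability that some star has at least $K$ leaves is $n^{-\omega(1)}$, and whp every optimal star is light.*

*Proof.* The proof is in Appendix D. □

*Proof of Theorem 2 for $np^3\ge0.4\,\ell$.* Let $s_v$ be the fraction of optimal stars that are centered at $v$, and $s_v'$ the fraction that are both centered at $v$ and light. Let $\Delta=\lceil0.01\sigma\rceil$ and $d+0.99\sigma\le D\le d+2\sigma$. Let $G^-$ be $G$ conditioned on $D_v=D-\Delta$. Adding $\Delta$ random new edges at $v$ gives a graph $G^+$ distributed as $G$ conditioned on $D_v=D$.

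Call a star of $G^+$ centered at $v$ *old* if no new neighbor of $v$ is a leaf or a free node. An old star is a star of $G^-$ with the same value. Given $G^+$, the new edges form a uniform subset of the edges at $v$. So a light star centered at $v$ is old with probability at least

$$\rho=\Big(1-\frac{0.8\sigma}{D-\Delta}\Big)^\Delta.$$

Conversely, a star of $G^-$ survives in $G^+$, with no loss of value, unless a new edge joins two of its leaves. If it has fewer than $K$ leaves, this has probability $O(\Delta K/n)\le n^{-1/4}$.

Suppose that at least half of the optimal stars of $G^-$ survive and that $G^+$ has an old optimal star. Then the two optimal values coincide, and the old stars make up a fraction at most $2s_v(G^-)$ of the optimal stars of $G^+$. Markov's inequality now gives

$$\rho\,\mathbb Es_v'(G^+)\le2\,\mathbb Es_v(G^-)+2n^{-1/4}+\Pr(G^-\text{ has a star with at least }K\text{ leaves}).\tag{7}$$

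Since $\nu(j)/\nu(j-1)\le d/j$ for $j\ge d$,

$$\frac{\nu(D)}{\rho\,\nu(D-\Delta)}\le\Big(\frac d{D-\Delta-0.8\sigma}\Big)^\Delta\le(1+0.1\sigma/d)^{-\Delta}=o(1).$$

Multiply (7) by $\nu(D)/\rho$ and sum over $D$. We have $\sum_vs_v=1$, and Bernstein's inequality gives $\sum_{j\ge d+0.97\sigma}\nu(j)\le n^{0.1}$. With Lemma 5, this yields

$$\Pi\le o(1)+o(1)\big(2+2n^{-0.15}+n^{-\omega(1)}\big)=o(1).\qquad\square$$

## 6 Conclusion

We have shown that agreement between degree and SDC in $G(n,p)$ is lost at $np^2\asymp1/\ln n$, is restored by $p=n^{-7/20}$, and disappears again at $np^3=\frac29\ln n$. A difference between the hub and the star center can therefore be either typical or exceptional under this null model, depending on the density. The Erdős–Rényi instances of Camur et al. [2022] have $np^2$ between about 0.14 and 5, a scaling under which the two nodes asymptotically differ.

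Our results do not cover $n^{-1/2}\ll p<n^{-7/20}$, so they do not locate the point where agreement returns. We conjecture that $\Pi(n,n^{-\delta})\to1$ for every $\delta\in[1/3,1/2)$. The same question is open for the Barabási–Albert and Watts–Strogatz models.

# Supplement

## Appendix A: Proof of Lemma 2

Each probabilistic statement below holds with probability $1-n^{-\omega(1)}$ by the Chernoff bound. All degrees are $(1+o(1))d$. Condition on $N(v)$. It spans at most $h$ edges, for a suitable $h=\Theta(d/\ell)$, so $\tau_v\le h$.

For $X\subseteq N(v)$, let $R(X)$ count the nodes outside $N[v]$ that have a neighbor in $X$ and none in $N(v)\setminus X$. This variable is binomial with parameters $n-1-D_v$ and $q^{D_v-|X|}-q^{D_v}$. Every singleton has $R(\{x\})\sim d$. Since $\sum_{x\in X}R(\{x\})\le R(X)\le\sum_{x\in X}D_x$, we get $R(X)=(1+o(1))d|X|$ for all $X$.

The stars at $v$ have leaf sets $N(v)\setminus X$, where $X$ is a vertex cover of $G[N(v)]$. Such a star has value $|X|+R(N(v))-R(X)$. A best star therefore has $|X|\le2h$.

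There are $e^{O(h\ln\ell)}$ sets of this size, and each $R(X)$ has mean $O(hd)$. So all of these variables lie within $O(h\sqrt{d\ln\ell})$ of their means. Also, $R(N(v))$ lies within $d\ell^{3/4}$ of its mean. Both errors, and $d$ itself, are $o(d/\kappa)$ because $d\ge\ell^3$.

Each star with $|X|\le2h$ thus has value $n(1-q^{D_v-|X|})+o(d/\kappa)$. The main term is largest for $|X|=\tau_v$. □

## Appendix B: Proof of Lemma 3

Let $M^*(m)$ be the expected number of all closed clusters at $v$ with defect at most $m$. Call an expectation *negligible* if it is $o(M^*(m))+e^{-\Omega(K)}$. Only $k\le m\le4Q$ matters.

Let $W_k=\binom Dkq^{\binom k2}$ be the expected number of stars at $v$ with $k$ leaves, and let $\rho_k$ be the probability that a given one has defect at most $m$. Put $z=kDpq^{k-1}$. A cluster arises from any one of its stars by attaching $r$ nodes. So the expected number of clusters with parameters $k,r$ is at most $W_kz^r/r!$, and the expected number with defect at most $m$ is at most $W_k\rho_kz^r/r!$. Since $z=(1+o(1))kp^2\mu_k$ and $Qp^2=o(1)$, we have $z=o(\mu_k)$, and also $z=o(k)$ when $\mu_k\le Q$.

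**Step 1: Clusters of defect at most $m$ that violate (6) are negligible, whether closed or not.** We start from

$$W_k\le\big((e+o(1))\sqrt{\lambda\mu_k}/k\big)^k.\tag{8}$$

If $\mu_k\ge Q$, maximizing over $k$ with $\mu_k$ held fixed gives $W_k\le e^{(1+o(1))\sqrt{\lambda\mu_k}}\le e^{0.61\mu_k}$. If $\mu_k\le Q$, then $k\ge(1-o(1))K$, and maximizing over $\mu_k$ gives

$$W_ke^{-0.9\mu_k}\le\big((e+o(1))\lambda/(1.8k)\big)^{k/2}\le0.91^{k/2}.$$

In both cases,

$$W_k\,e^{z}e^{-0.95\mu_k}\le e^{-\Omega(K)}.\tag{9}$$

If $\mu_k<Q/20$, then (8) gives $W_ke^z\le0.7^k$, which is negligible. If $\mu_k>4Q/\varepsilon$, then $\rho_k\le e^{-0.95\mu_k}$ and (9) applies.

For the remaining $k$ we have $k\sim K$ and $z=O(\ell y)$. Clusters with $r>\ell^2y$ contribute at most $W_k\rho_ke^{-\ell^2y}$. This is negligible, because closed clusters with $r=0$ already contribute

$$W_k\rho_k\big(1-O(\ell Q/n)\big)^{D-k}=W_k\rho_ke^{-O(\ell y)}\tag{10}$$

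to $M^*(m)$. If $r\le\ell^2y$, then $|U_0|$ is binomial with mean $(1+o(1))\mu_k$, so (9) disposes of the case $|U_0|<\varepsilon\mu_k$. Finally, $|U_0|\le m$ because every star of the cluster misses $U_0$.

**Step 2: The other closed clusters of defect at most $m$ that are not tame are negligible.** Fix $C$ and $G[C]$, with $k$ and $r$ as in (6). Let $\mathcal B$ be the event that the defect is at most $m$. Both $\mathcal B$ and $H$ are independent of closedness.

Let $x\notin N[v]$ and $X\subseteq C\setminus P$. Replacing $N(x)\cap C$ by any set that meets $P$ preserves $\mathcal B$. Hence

$$\Pr(N(x)\cap C=X\mid\mathcal B)\le\frac{\Pr(N(x)\cap C=X)}{1-q^{|P|}}.$$

Given $\mathcal B$, the expected number of edges of $H$ meeting $U$ is therefore $O(Qrp)=O(\ell^2y^2)$. The expected number of nodes of $U$ with degree at least two in $H$ is $O(Qr^2p^2)=O(\ell^4y^3p)=o(1)$. So with conditional probability $1-o(1)$, the graph $H$ is a forest with at most $\ell^3y^2$ edges. Together with Step 1, this gives

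$$M^*(m)\le(1+o(1))M(m,D)+e^{-\Omega(K)}.\tag{11}$$

**Step 3: Proof of (i).** Let $(v,L)$ be a best star at $v$ with defect at most $m$, and start with $C=L$. As long as some node of $N(v)\setminus C$ has exactly one neighbor in $C$, and that neighbor is isolated in $G[C]$, add the node to $C$.

This produces a cluster having $(v,L)$ among its stars. By (1), each node of $N(v)\setminus C$ with fewer than two neighbors in $C$ is *exceptional* in one of two ways. Either its only neighbor in $C$ lies outside $P$, or it has no neighbor in $C$ and at most one in $U_0$.

Condition on $G[C]$ and on the edges between $C$ and the nodes outside $N[v]$, and assume (6). The nodes of $N(v)\setminus C$ behave independently. Each passes with probability $1-o(1)$ and is exceptional with probability

$$\chi\le q^{|C|-1}\big(2rp+e^{-\Omega(y)}\big).$$

Since $D\chi=O(\ell^2y^2p+ye^{-\Omega(y)})=o(1)$, allowing exceptional nodes multiplies the probability of closedness by $1+o(1)$. Such clusters that are not closed are thus negligible. Steps 1 and 2 and (11) now give (i).

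**Step 4: Proof of (ii).** Write $(D)_j$ for the falling factorial and $\psi$ for the probability that a node of $N(v)$ fails. Up to a factor independent of $D$, the expected count of a type is

$$(D)_{|C|}\,(n-1-D)_{|U|}\,(1-\psi)^{D-|C|}\,(1-q^{|P|})^{n-1-D-|U|}.$$

Increasing $D$ by one multiplies this by $\frac{D+1}{D+1-|C|}\big(1+O(\ell Q/n)\big)$, and $\ell Q/n=o(K/d)$.

**Step 5: Proof of (iii).** Clearly $M(0,D)=0$. For $m=\lfloor4Q\rfloor$, choose $k$ with $\mu_k\sim Q$. Then $W_k=e^{(1+o(1))K}$ by Stirling's formula, $\rho_k\to1$, and $\ell y=o(K)$. So $M(m,D)\to\infty$ by (10) and (11).

Deleting a node of $U_0$ from a tame pattern lowers its defect by one. It also multiplies its probability by $(1-q^{|P|})q^{-|C|}=\Omega(n/Q)$. There are $\Omega(Q)$ nodes to delete, and each resulting pattern arises in at most $n$ ways. Hence

$$M(m+1,D)=O(M^*(m))=O(M(m,D))+o(1).$$

The least $m$ with $M(m,D)\ge A$ has the required property. □

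## Appendix C: Proof of Lemma 4

Condition on the neighborhoods of the nodes in $T$. Whp any two of them share at most $2\lambda$ nodes. For a uniform pattern of a given tame type at $v$, and another center $v'$, the mean of $|S\cap N(v')|$ is then $O(y)=o(K)$. We discard the patterns with $|S\cap N(v')|>K/4$ for some other center $v'$, since their expected number of occurrences is $o(1)$.

Index the remaining patterns by $a$, with indicators $I_a$ and probabilities $\pi_a$. Then $\sum_a\pi_a=O(1)$ and $\max_a\pi_a=o(1)$. Apart from centers, all nodes below lie outside $T'$.

We use the following Stein–Chen bound [Barbour et al. 1992, Theorem 10.B]. Suppose that for each $a$ the family $(J_{ba})_b$ is defined on the same space as $(I_b)_b$ and has the law of $(I_b)_b$ given $I_a=1$. Then the total variation distance between $(I_a)_a$ and independent Poisson variables of means $\pi_a$ is at most

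$$\sum_a\pi_a\Big(\pi_a+\sum_{b\ne a}\mathbb E|J_{ba}-I_b|\Big).$$

As $\mathbb E|J_{ba}-I_b|=\mathbb EJ_{ba}-\pi_b+2\Pr(I_b>J_{ba})$, it suffices to prove

$$\sum_{a\ne b}\mathbb EI_aI_b\le\Big(\sum_a\pi_a\Big)^2+o(1)\qquad\text{and}\qquad\max_a\sum_{b\ne a}\Pr(I_b>J_{ba})=o(1).\tag{12}$$

Unprimed symbols refer to $a$ and primed symbols to $b$. Let $S_1$ be the set of non-isolated nodes of $H$. By (5), $|S_1|\le n^{0.1+o(1)}$ and $|S_1||S_1'|/p=o(d)$. Put

$$j=|C'\cap S|,\qquad h=|U'\cap S|,\qquad g=|S_1\cap S_1'|.$$

**Step 1: Pairs with $j\le K/4$.** At most $\binom j2+jh$ pairs are prescribed by both patterns. At most $g$ of them are edges in both, because $H$ is a forest.

A node outside $S\cup S'$ that fails for both patterns has at most two neighbors in $P\cup P'$. This has probability $O(\ell^2(Q/n)^2q^{-K/4})$, which is $o(1/n)$ because $q^{-K/4}\sim\sqrt\lambda\le n^{1/6+o(1)}$. Ignoring whether the $O(Q)$ nodes of $S\cup S'$ pass costs a factor $e^{O(\ell Q^2/n)}=1+o(1)$. Hence

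$$\mathbb EI_aI_b\le(1+o(1))\,\pi_a\pi_b\,q^{-\binom j2}\,q^{-hK/4}\,p^{-g}.\tag{13}$$

We average (13) over the patterns $b$ of a fixed center and type. This amounts to placing $C'$ inside $N(v')$ and $U'$ outside $N[v']$ by independent uniform injections. For a uniform injection $\varphi:X\to Y$ with $|X|\le|Y|/2$, and nonnegative weights $w$ on $X\times Y$ of total $W$,

$$\mathbb E\sum_{|J|=i}\prod_{x\in J}w(x,\varphi(x))\le\frac{(2W/|Y|)^i}{i!},\qquad\text{so}\qquad\mathbb E\prod_{x}\big(1+w(x,\varphi(x))\big)\le e^{2W/|Y|}.\tag{14}$$

Split $g=g_C+g_U$ according to whether the node lies in $C'$ or in $U'$. Give weight $1/p$ to placing a node of $S_1'$ in $S_1$, weight 1 to any other placement in $S$, and weight 0 otherwise.

For $U'$, multiply these weights by $q^{-K/4}$. Their total is $O(\sqrt\lambda\,Q^2)=o(n)$, so $q^{-hK/4}p^{-g_U}$ has mean $1+o(1)$. For $C'$, the weights $1/p$ total $o(d)$, and all weights total $O(K^2)$. Thus (14) gives

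$$\mathbb Ep^{-g_C}=1+o(1),\qquad \mathbb E\big[p^{-g_C}\mathbf 1_{j=i}\big]\le\big(O(y)/i\big)^i.$$

For $i\le\ell^2y$ we have $q^{-\binom i2}=1+o(1)$. For $\ell^2y\le i\le K/4$, the log-convex function $yq^{-i/2}/i$ is $O(\ell^{-2})$ at the left end and $\lambda^{-3/4+o(1)}$ at the right end. These values of $i$ therefore contribute $o(1)$ in total. So the pairs with $j\le K/4$ contribute at most $(\sum_a\pi_a)^2+o(1)$ to the first sum in (12).

**Step 2: Pairs with $j>K/4$.** These have the same center, and $j=|C\cap C'|$. By symmetry, assume $|C'|\ge|C|$. Put $X=C\setminus C'$ and $X'=C'\setminus C$, with sizes $i\le i'$. A cluster determines its pattern, so $i'\ge1$ if both patterns occur.

We bound the expected number of such sets $C'$ given $I_a=1$. This conditioning increases probabilities concerning the edges at $X'$ by a factor of at most $2^{i'}$.

Each node of $X'$ has at most one neighbor in $C\cap C'$. As $C$ is closed, it also has a neighbor in $X$, so $i\ge1$. These two requirements have probability $O(\ell)q^{|C|-i}ip$ per node. The graph $G[X']$ has maximum degree at most one with probability at most $q^{\binom{i'}2}(1+i'p/q)^{i'}$. Since $Dq^{|C|}=O(y)$, the expected number for given $i,i'$ is at most

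$$\binom{|C|}i\beta_i^{\,i'}\le\Big(\frac{O(\ell^3)\,yq^{-i/2}}i\Big)^i\beta_i^{\,i'-i},\qquad\text{where }\beta_i=O(\ell^2)\,yp\,q^{-i/2}.\tag{15}$$

As $i\le(3/4+o(1))K$, we have $\beta_i\le\lambda^{-1/4+o(1)}$. There are three cases.

1. If $i\ge\ell^4y$, the bracket in (15) is $o(1)$ at both ends of the range of $i$, and hence throughout. These terms sum to $o(1)$.

2. If $i<\ell^4y$ and $i'>2i$, then $q^{-i}\sim1$ and (15) is at most $(O(\ell^5)y^2p)^{i'-i}\le n^{-i'/20}$. These terms sum to $o(1)$.

3. If $i<\ell^4y$ and $i'\le2i$, we use that $C'$ is closed. Each node of $X\cap P$ has at least two neighbors in $X'$, and each other node of $X$ has at least one. We also keep the condition on the edges between $X'$ and $C\cap C'$. The expected number is then at most
$$\big(O(\ell y)\big)^{i'}\,\frac{\big(|C|(i'p)^2+2ri'p\big)^i}{i!}\le\big(O(\ell^7)\,y^3p\big)^i.$$
These terms sum to $o(1)$ by (5).

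This proves the first part of (12). It also shows that whp no star belongs to two of the occurring patterns.

**Step 3: The coupling.** Given $G$, set the pairs prescribed by $a$ according to $H$. For each node that fails for $a$, resample its edges to $C$ conditionally on passing. The new graph has the law of $G$ given $I_a=1$. Let $J_{ba}$ indicate that $b$ occurs in it.

By Markov's inequality and (5), all but an $o(1)$ fraction of the patterns $b$ of each center and type satisfy

$$|S\cap S'|\le\ell^2y,\qquad S_1\cap S'=S_1'\cap S=\emptyset.$$

It suffices to show that such a pattern, given that it occurs in $G$, survives with probability $1-o(1)$.

Call $x\notin S$ *weak for $a$* if it has at most one neighbor in $P\setminus S'$, and define weakness for $b$ symmetrically. Given $I_b=1$, the pairs not prescribed by $b$ are conditioned on an increasing event. Weakness is a decreasing event on those pairs. By the Harris inequality, except with probability

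$$O(Q)\cdot O(\ell Q/n)+n\cdot O(\ell Q/n)^2=o(1),$$

no node of $S'\setminus S$ is weak for $a$, no node of $S\setminus S'$ is weak for $b$, and no node is weak for both.

Assume this. Only nodes that are weak for $a$ are resampled, so no node of $S'$ is resampled. A pair prescribed by both patterns is a non-edge in both. Hence every pair prescribed by $b$ keeps its state, and so does every pair meeting $P'\setminus S$.

A node outside $S'$ whose edges change either lies in $S$ or was resampled. In both cases it is not weak for $b$, so it keeps two neighbors in $P'\setminus S$ and still passes. Thus $b$ survives, which proves the second part of (12). □

## Appendix D: Proof of Lemma 5

The expected number of stars with $k$ leaves is at most

$$n\big(ed\,q^{(k-1)/2}/k\big)^k=n\big(O(\sqrt{\lambda\mu_k})/k\big)^k.\tag{16}$$

For $k=\lceil K\rceil$ we have $q^{k/2}\le1/\lambda$ and $k\ge\ell$. So (16) is $n(O(1/\ell))^k=n^{-\omega(1)}$, which proves the first claim.

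Let $F=\lceil K/\sqrt\ell\rceil$ if $np^3\le\ell^{10}$, and $F=\lceil K\ell^3\rceil$ otherwise. In the first case, $(K+F)/\sigma\le\sqrt{5/9}+o(1)<0.8$. In the second, $(K+F)/\sigma=O(\ell^{-3/2})$. It thus suffices to exclude best stars with $k<K$ leaves and at least $F$ free nodes. There are $e^{O(K\ell)}$ candidates $(v,L)$.

Suppose that $\mu_k\ge K\ell^2$. Except with probability $e^{-\Omega(K\ell^2)}$, a candidate misses at least $K\ell^2/4$ nodes. Given the edges at $L\cup\{v\}$, each free node then satisfies (1) independently with probability $e^{-\Omega(\ell^3)}$. The probability that at least $F$ nodes are free and all of them satisfy (1) is therefore $e^{-\Omega(K\ell^2)}$, and the union bound applies.

Suppose that $\mu_k<K\ell^2$. The probability of at least $F$ free nodes is at most $(epK\ell^2/F)^F$, independently of whether the candidate is a star. If $np^3>\ell^{10}$, this is at most $e^{-K\ell^3}$, and the union bound applies again. If $np^3\le\ell^{10}$, it is $e^{-\Omega(K\sqrt\ell)}$. In that case $\lambda\le K\ell^{10}$, so (16) is only $e^{O(K\ln\ell)}$. The product of the last two bounds, summed over $k<K$, tends to zero. □
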